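# THE SHARP WIDTH FOR GLOBAL IDENTIFIABILITY OF SUFFICIENTLY DEEP CONSTANT-WIDTH POLYNOMIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic polynomial network of constant hidden width $d$ is known to be determined by its function, up to neuron rescaling and permutation, when the input width $n$ and the output width $m$ are both at least $d$. We count the parametrizations of a generic network for all $n,d\ge2$ and $m\ge1$, provided that the network is deep enough. For a common activation degree $r\ge2$ and at least eight linear layers, the parametrization is unique if and only if $(m,r)\ne(1,2)$ and either $d\le\binom{n+r-1}{r}-n$, or $(n,d)=(2,r)$, or $(n,d,r)=(3,4,2)$. For arbitrary layerwise degrees, the count holds from a depth logarithmic in $d$, and at every depth when $\max\{n,m\}\ge d$. The uniqueness statements extend to biases and arbitrary polynomial activations of the same degrees.

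## 1. Introduction

A homogeneous polynomial neural network alternates linear maps with coordinate-wise powers. Rescaling or permuting its hidden neurons changes the weights but not the function, a symmetry called multihomogeneity [11]. An architecture is *finitely identifiable* if a generic fiber of its parametrization consists of finitely many multihomogeneity orbits, and *globally identifiable* if it consists of one. We consider architectures $(n,d,\dots,d,m)$ with $L$ linear layers and ask how large $d$ can be.

Finkel, Rodriguez, Wu, and Yahl obtained global identifiability above an activation degree quadratic in the width [9, Theorem 18]; see also Crăciun [6]. Massarenti and Mella lowered the required degree to $2d-1$ when $m\ge2$ [13, Theorem B]. The preprint [10], which is our starting point, allows all degrees at least two, but assumes both $n\ge d$ and $m\ge d$ [10, Theorem 1.1]. It leaves open whether these inequalities are needed.

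Usevich, Borsoi, Dérand, and Clausel deduce finite identifiability from that of certain two-layer blocks, and conjecture a global version [15, Theorem 11 and Conjecture 40]. For $n\le d$, one of their blocks is $(n,d,m)$, so their hypothesis forces

$$d(n+m-1)\le m\binom{n+r_{L-1}-1}{r_{L-1}},$$

where $r_{L-1}$ is the last activation degree. With two outputs and quadratic activations, this again says $d\le n$.

We show that in a sufficiently deep network only the first activation limits the width. The ground field is algebraically closed of characteristic zero, and *generic* means outside a proper Zariski-closed subset. Put

$$\kappa:=\binom{n+r_1-1}{r_1}-n.$$

This is the codimension of the Veronese variety of $r_1$th powers of linear forms in $n$ variables.

**Theorem 1.1** (Generic fiber)**.** *Let $n,d,L\ge2$ and $m\ge1$. Consider the architecture $(n,d,\dots,d,m)$ with activation degrees $r_1,\dots,r_{L-1}\ge2$, and assume one of the following:*

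(i) $\max\{n,m\}\ge d$;

(ii) *$L\ge8$, and $r_1\le r_j$ for every $j$;*

(iii) $L\ge8\log_2d+20$.

*If $(m,r_{L-1})=(1,2)$, a generic fiber contains infinitely many multihomogeneity orbits. Otherwise the number of orbits in a generic fiber is*

$$\begin{cases}1&\text{if }d\le\kappa,\\[2pt] \dbinom{r_1^{\,n-1}}{d}&\text{if }d=\kappa+1,\\[6pt] \infty&\text{if }d>\kappa+1.\end{cases}\tag{1}$$

Case (i) contains [10, Theorem 1.1]. The main content lies in (ii) and (iii), where the hidden layers may be much wider than both ends. For example, a quadratic network with $100$ inputs, two outputs, and $L\ge8$ is globally identifiable exactly up to width $4950$. The localization theorem of [15], and its conjectured global version, stop at width $100$. When $n,m<d$, some depth hypothesis is necessary, and the logarithmic order in (iii) is optimal.

The rigidity theorem of [10] concerns $d\le n$ generic forms. We need a version for any number of forms inside a prescribed linear system. For a space $V$ of forms, let $V^2$ be the span of all products of two of its elements.

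**Theorem 1.2** (Power-span rigidity in a linear system)**.** *Let $\rho\ge2$, and let $V$ be a space of forms of one degree that has dimension $d\ge2$ and contains two coprime forms. If $\rho=2$ and $d\ge3$, assume that $\dim V^2\ge2d$. For a generic basis $q_1,\dots,q_d$ of $V$, the forms $q_i^\rho$ are linearly independent, and every $\rho$th power in their span is a multiple of one of them.*

When $m\ge d$, this lets us remove layers from the output side, as in [10]. When $n\ge d$, we remove them from the input side. When both inequalities fail, we cut the network after its first or second activation, into a prefix with $d$ outputs and a suffix with $d$ inputs. The tangent space of the neurovariety forces every other parametrization to respect this cut. Comparing two decompositions through their common tangent space is a method from the theory of secant varieties [3, 5].

Section 2 fixes notation. Section 3 proves Theorem 1.2 and treats wide outputs, and Section 4 treats wide inputs. Section 5 supplies the linear independence needed for the cut. Section 6 proves Theorem 1.1 and extends uniqueness to non-monomial activations. Section 7 examines the depth assumptions, and Section 8 concludes.

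## 2. Polynomial networks and multihomogeneity

By the Lefschetz principle we may work over $\mathbb C$. Set

$$H_e:=\mathbb C[x_1,\dots,x_n]_e,\qquad N_e:=\dim H_e=\prod_{a=1}^{n-1}\Big(1+\frac ea\Big).$$

Write $r:=r_1$, $M_0:=1$, $M_j:=r_1\cdots r_j$, and $M:=M_{L-1}$. Let $\sigma_j$ raise each coordinate to the power $r_j$. A parameter $W=(W_1,\dots,W_L)$ defines

$$h_0=x,\qquad z_j=W_jh_{j-1},\qquad h_j=\sigma_j(z_j),\qquad p_W=W_Lh_{L-1}.$$

The neurovariety $\mathcal N\subseteq H_M^m$ is the closure of the image of $\Psi:W\mapsto p_W$. Two parameters are *equivalent* if they lie in one orbit of the replacements

$$W_j\longmapsto P_jD_jW_jD_{j-1}^{-r_{j-1}}P_{j-1}^T.$$

Here $P_j$ is a permutation matrix, $D_j$ is invertible and diagonal, and factors with index $0$ or $L$ are omitted. A tilde marks the objects attached to a second parameter $\widetilde W$.

Call $W$ *normalized* if the diagonals of $W_2,\dots,W_{L-1}$ and the first row of $W_L$ consist of ones. The normalized parameters form an affine space $\mathcal S$ of codimension $(L-1)d$. Rescaling the layers $L-1,\dots,1$ in turn shows that a generic orbit meets $\mathcal S$, and that no orbit meets it in infinitely many points. A point $W\in\mathcal S$ is *regular* if $\Psi:\mathcal S\to\mathcal N$ is a local biholomorphism at $W$.

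**Lemma 2.1** (Competing parameters are generic)**.** *Suppose that $\dim\mathcal N=\dim\mathcal S$, and let $\mathcal O\subseteq\mathcal S$ be nonempty and Zariski-open. Every parameter in a generic fiber is equivalent to a regular point of $\mathcal O$.*

*Proof.* By generic smoothness, we may assume that all points of $\mathcal O$ are regular. Let $Z$ be the closure of the set of parameters not equivalent to a point of $\mathcal O$. It is a proper invariant subset, and it contains every parameter with a zero column in one of $W_2,\dots,W_L$.

If $W_j$ has a zero row and $j<L$, we may make that row nonzero and set the corresponding column of $W_{j+1}$ to zero, without changing the function. Doing so for $j=1,\dots,L-1$ shows that $\Psi(Z)=\Psi(Z')$, where $Z'\subseteq Z$ is the locus with no such rows. The rescaling torus acts freely on $Z'$. Hence $\dim\Psi(Z)\le\dim Z-(L-1)d<\dim\mathcal N$. □

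For a linear form $\lambda$, the *order* of $f\neq0$ along $\lambda$ is the exponent of $\lambda$ in the factorization of $f$. The next proof uses differentiation in the parameter direction, a device familiar from [8].

**Lemma 2.2** (Order along a generic hyperplane)**.** *Let $U\subseteq H_e$ be a subspace with $\dim U<N_a$. For generic $\lambda\in H_1$, every nonzero element of $U$ has order less than $a$ along $\lambda$.*

*Proof.* Put $\lambda=x_1+t_2x_2+\dots+t_nx_n$. Divisibility by $\lambda^a$ is a system of linear equations on $U$ with coefficients in $\mathbb C[t]$. If the lemma fails, then $U\otimes\mathbb C(t)$ contains some $f=\lambda^bg$ with $b\ge a$ and $\lambda\nmid g$.

For $\mu=(\mu_2,\dots,\mu_n)$ with $|\mu|\le a$, the derivative $\partial_t^\mu f$ lies in $U\otimes\mathbb C(t)$. Modulo $\lambda^{b-|\mu|+1}$, it is a nonzero constant times $\lambda^{b-|\mu|}x^\mu g$. Since $\mathbb C(t)[x]/(\lambda)=\mathbb C(t)[x_2,\dots,x_n]$ is a domain, these $N_a$ derivatives are linearly independent. This is a contradiction. □

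In particular, the $e$th powers of at most $N_e$ generic linear forms are independent.

We test open conditions at the following point $W^0\in\mathcal S$, which extends the coordinate witness of [10]. The rows of $W_1$ are generic linear forms $\lambda_1,\dots,\lambda_d$, and $W_2=\dots=W_{L-1}=I$. The columns $w_1,\dots,w_d$ of $W_L$ are generic vectors with first coordinate one, so they are pairwise independent if $m\ge2$. At $W^0$,

$$p=\sum_iw_i\lambda_i^M,\qquad \frac{\partial p}{\partial(W_{j+1})_{ik}}=\frac M{M_j}\,w_i\lambda_i^{M-M_j}\lambda_k^{M_j}\quad(1\le j\le L-2).\tag{2}$$

## 3. Power-span rigidity

*Proof of Theorem 1.2.* Let $V\subseteq H_e$. Choose $d$ points whose evaluation functionals form a basis of $V^*$. The dual basis of $V$ has independent $\rho$th powers, so a generic basis does too. Its elements are also pairwise coprime.

Suppose that the second assertion fails. Then for some $2\le t\le d$, an irreducible component $Z$ of

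$$\Big\{(q,a,g)\in V^t\times(\mathbb C^\times)^t\times H_e:\ g^\rho=\sum_{i\le t}a_iq_i^\rho\Big\}$$

dominates $V^t$. At a generic point of $Z$, every $\dot q\in V^t$ lifts to a tangent vector $(\dot q,\dot a,\dot g)$, and

$$\rho\sum_{i\le t}a_iq_i^{\rho-1}\dot q_i=\rho\,g^{\rho-1}\dot g-\sum_{i\le t}\dot a_iq_i^\rho.\tag{3}$$

Modulo $g^{\rho-1}$, the forms $q_1^\rho,\dots,q_t^\rho$ are dependent. By (3), the image of $\sum_{i\le t}q_i^{\rho-1}V$ modulo $g^{\rho-1}$ has dimension at most $t-1$.

Choose a linear combination $f$ of $q_1^{\rho-1}$ and $q_2^{\rho-1}$ that is coprime to $g$. Applying the last bound to $fV$, we find that the elements of $V$ divisible by $g^{\rho-1}$ form a space of dimension at least $d-t+1$. Since $\deg g=e$, this forces $\rho=2$, $t=d$, and $g\in V$.

Thus $g\in V$ on all of $Z$, and so $\dot g\in V$. Now (3) gives

$$V^2\subseteq gV+\operatorname{span}\{q_1^2,\dots,q_d^2\}.$$

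Both summands contain $g^2\ne0$, so $\dim V^2\le2d-1$. For $d\ge3$ this contradicts the hypothesis. For $d=2$, the forms $q_1^2,q_1q_2,q_2^2$ are independent, so no $g\in V$ satisfies $g^2=a_1q_1^2+a_2q_2^2$ with $a_1a_2\neq0$. □

**Proposition 3.1** (Wide output)**.** *If $m\ge d$ and $d\le\kappa+1$, the number of orbits in a generic fiber is given by (1). Distinct orbits have distinct sets of first-layer rows, taken up to scale.*

*Proof.* Let $V_j$ be the span of the entries of $h_j$, for $j\geq 1$. We claim that generically $V_j$ satisfies all hypotheses of Theorem 1.2. It suffices to check this at $W^0$, where $V_j=\operatorname{span}\{\lambda_i^e\}$ with $e=M_j\ge r$. This space has dimension $d$ and contains coprime forms.

Let $d\ge3$. If $n\ge3$, then $\lambda_1^eV_j+\lambda_2^eV_j$ has dimension $2d-1$ and omits $\lambda_3^{2e}$. If $n=2$, then $e\ge r\ge d$. By Lemma 2.2, the span of $\lambda_2^e,\dots,\lambda_d^e$ attains exactly the orders $0,\dots,d-2$ along $\lambda_1$. Hence $V_j^2$ attains the $2d$ distinct orders

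$$0,\ \dots,\ 2d-4,\quad e+d-3,\quad e+d-2,\quad 2e.$$

This proves the claim.

Let $W$ be generic and $p_{\widetilde W}=p_W$. The output coordinates span $V_{L-1}$, so $\widetilde V_{L-1}=V_{L-1}$. Suppose that $\widetilde V_j=V_j$ with $j\ge2$. Since $z_j$ is a generic basis of $V_{j-1}$, Theorem 1.2 shows that $\tilde z_j$ equals $z_j$ up to order and scale. Hence $\widetilde V_{j-1}=V_{j-1}$. Descending, we find that $\tilde h_1$ is a basis of $V_1$.

Conversely, every basis $\tilde h_1=Bh_1$ of $V_1$ that consists of $r$th powers gives a point $(\widetilde W_1,W_2B^{-1},W_3,\dots)$ of the fiber. The entries of each $\tilde h_j$ are independent, so the preactivations and the output determine the weights. The orbits therefore correspond to the $d$-element subsets of $X\cap\mathbb PV_1$ that span $\mathbb PV_1$, where $X\subset\mathbb PH_r$ is the Veronese variety.

The plane $\mathbb PV_1$ is spanned by $d$ generic points of $X$, which has codimension $\kappa$ and degree $r^{n-1}$. If $d\le\kappa$, the trisecant lemma says that it contains no other point of $X$ [5, Proposition 2.6]. By the general position theorem, a generic $\kappa$-plane meets $X$ in $r^{n-1}$ points, any $\kappa+1$ of which span it [1, Chapter III, §1]. In particular, $\kappa+1$ generic points span such a plane. This gives the count for $d=\kappa+1$. □

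## 4. Wide inputs

The finite version of the next statement is [15, Corollary 16]. To prove the global version, we use one fact from invariant theory. Smooth hypersurfaces of degree at least three are stable, and the action on the stable locus is proper [14, Proposition 4.2 and Corollary 2.5]. Consequently, if forms $f_\nu$ converge to a smooth form of degree at least three and $\gamma_\nu\in GL_d$ fixes $f_\nu$, then a subsequence of $(\gamma_\nu)$ converges in $GL_d$.

**Proposition 4.1** (Wide input)**.** *If $n\ge d$ and $(m,r_{L-1})\ne(1,2)$, a generic fiber is one orbit.*

*Proof.* Generically, $\ker W_1$ is the space of directions along which $p_W$ is constant, because this holds at $W^0$. All parameters in the fiber then have the same kernel, so we may assume that $n=d$.

It suffices to show that generically $p_W$ determines the rows of $W_1$ up to order and scale. Indeed, $h_1:\mathbb C^d\to\mathbb C^d$ is surjective, so we can then remove the first layer and induct on $L$.

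Let $L=2$. If $r\ge3$, the rows are the linear factors of the Hessian determinant of the first output. If $r=2$, then $m\ge2$. For the Gram matrices $Q_1,Q_2$ of the first two outputs, $Q_1^{-1}Q_2$ has distinct eigenvalues, and the rows are its left eigenvectors.

Let $L\ge3$, and take $W^0$ with $\lambda_i=x_i$. The partial derivatives of $\Psi|_{\mathcal S}$ at $W^0$ consist of a basis of each space $\mathbb C^mx_i^M$ and nonzero multiples of

$$w_ix_i^{M-M_j}x_k^{M_j}\qquad(0\le j\le L-2,\ i\ne k).$$

A monomial is repeated only when $M=2M_j$. Then $m\ge2$, and its coefficients $w_i,w_k$ are independent. Thus $\Psi|_{\mathcal S}$ is an immersion at $W^0$. It is injective near $W^0$, and Lemma 2.1 applies.

Suppose that the rows are not generically determined. Then there is a sequence of regular points $W\to W^0$, each sharing its function $p$ with a regular point $\widetilde W$ whose first matrix is invertible and has different rows, up to order and scale. Let $\Delta$ be the group of diagonal matrices whose $r$th power is $I$. Both $W_1^{-1}\Delta W_1$ and $\widetilde W_1^{-1}\Delta\widetilde W_1$ fix $p$. The common eigenforms of each group are the rows of the corresponding matrix. We can therefore choose noncommuting elements $\gamma$ and $\tilde\gamma$, one from each group.

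The first output of $W^0$ is the Fermat form $\sum x_i^M$. Along a subsequence, $\gamma\to\gamma_0$ and $\tilde\gamma\to\tilde\gamma_0$. The limit $\gamma_0$ is diagonal. The limit $\tilde\gamma_0$ fixes $\sum w_ix_i^M$, so by the Hessian argument it permutes the coordinates up to $M$th roots of unity. If $m\ge2$, it is diagonal because the $w_i$ are distinct.

If $m=1$, put $U:=\operatorname{span}\{x_a\partial_bp\}$, which is stable under $\tilde\gamma$. The tangent space $T_p\mathcal N$ is spanned by $U$ and the derivatives with respect to $\widetilde W_2,\dots,\widetilde W_L$, and $\tilde\gamma$ fixes the latter. Hence $f\circ\tilde\gamma-f\in U$ for all $f\in T_p\mathcal N$. Apply this to $f=\partial p/\partial(W_2)_{ik}$ with $i\neq k$. The generators of $U$ remain independent in the limit, so

$$f_0\circ\tilde\gamma_0-f_0\in\operatorname{span}\{x_ax_b^{M-1}\},\qquad f_0:=x_i^{M-r}x_k^r.$$

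Since $M\ge3r$ and $r\geq2$, the permutation fixes $i$ and $k$. Again $\tilde\gamma_0$ is diagonal.

The commutator $\delta\ne I$ of $\gamma$ and $\tilde\gamma$ therefore tends to $I$. Now $W$ and $(W_1\delta,W_2,\dots,W_L)$ are distinct points of $\mathcal S$ with the same function, and both tend to $W^0$. This contradicts local injectivity. □

## 5. Separation of the layers

Throughout this section, assume that $d\le\kappa+1$, that $(m,r_{L-1})\ne(1,2)$, and that (ii) or (iii) holds. Put $c:=1$ if $r_2\ge3$, and $c:=2$ if $r_2=2$. Then $E:=M_c\le2r$, and

$$M_j-M_{j-1}\le r\quad(j\le c),\qquad M_j-M_{j-1}\ge2r\quad(j>c).\tag{4}$$

**Lemma 5.1** (A binomial inequality)**.** *For $n,r\ge2$ and every integer $s\ge r^5$,*

$$\kappa N_{s+r}+\kappa^2N_r<N_{rs}.$$

*Proof.* For $n=2$, the left side is $(r-1)s+r^3-r<rs$. For $n=3$, we have $\kappa\le\frac79r^2$, $N_r\le\frac32r^2$, and $N_{s+r}\le\frac12(\frac98s)^2$. So the left side is less than $\frac12r^2s^2+rs<N_{rs}$. For $(n,r)=(4,2)$, the right side minus the left is $\frac13(s^3-24s^2-130s-1257)$, which is positive for $s\ge32$.

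Now pass from $n$ to $n+1$, where $n\ge3$ and $(n,r)\ne(3,2)$. Each $N_e$ is multiplied by $(n+e)/n$. The number $\kappa$ is multiplied by at most $\theta:=1+r/(n-1)$. Indeed, this is equivalent to $\binom{n+r-1}{r-1}\ge n(r-1)+1$, which follows by counting the pure powers among the monomials of degree at most $r-1$ in $n$ variables.

It remains to check that

$$\theta(n+s+r)\le n+rs\qquad\text{and}\qquad\theta^3\le1+rs/n.$$

The first inequality says $s\big((n-2)(r-1)-1\big)\ge r(2n+r-1)$. Its left side is at least $r^5n/4\ge2nr^2$, so it holds. The second follows from $\theta^3\le1+2(1+r)^3/n$ and $2(1+r)^3\le r^6$. □

Set $s:=M_{L-3}$ and $R:=M_{L-2}$. For $i\ne k$, define subspaces of $H_{M+r}$ by

$$S_i:=\lambda_i^{M-E}H_{E+r}+\sum_{j=c+1}^{L-3}\sum_{l\ne i}\lambda_i^{M-M_j}\lambda_l^{M_j}H_r,\qquad S_{ik}:=\lambda_i^{M-R}\lambda_k^RH_r.$$

If $M=2R$, then $S_{ik}=S_{ki}$, and we count this space once.

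**Lemma 5.2** (Separation)**.** *For generic $\lambda_1,\dots,\lambda_d$, the sum of the spaces $S_i$ and $S_{ik}$ is direct.*

*Proof.* Assume (ii), so that $s\ge r^5$ and $R\ge rs$. Fix $i$, and write a relation among these spaces as

$$u_0+\lambda_i^Ru_1+\lambda_i^{M-R}u_2+f_i=0.$$

Here $f_i\in S_i$, the second term collects the components in the $S_{ki}$, the third collects those in the $S_{ik}$, and $u_0$ collects the rest. If $M=2R$, the second term is omitted.

Since $S_k\subseteq\lambda_k^{M-s}H_{s+r}$, the form $u_0$ lies in a space independent of $\lambda_i$ of dimension at most $\kappa N_{s+r}+\kappa^2N_r$. By Lemma 5.1 this is less than $N_R$. Likewise, $u_1$ and $u_2$ lie in spaces independent of $\lambda_i$ of dimension at most

$$\kappa N_r<N_r^2\le N_{r^2+2r}\le N_s.$$

By Lemma 2.2, the orders of the four terms along $\lambda_i$, when the terms are nonzero, lie in the disjoint intervals

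$$[0,R),\qquad[R,R+s),\qquad[M-R,M-R+s),\qquad[M-s,\infty).$$

So all four terms vanish. Write $u_2=\sum_{k\ne i}\lambda_k^Ra_k=0$ with $a_k\in H_r$. Then $\lambda_k^Ra_k$ lies in a space independent of $\lambda_k$ of dimension less than $N_s$, and Lemma 2.2 gives $a_k=0$.

Assume (iii). As in [6, 9], we use an inequality of Mason type. Suppose that at most $K$ nonzero binary forms of one degree sum to zero, that no proper subsum vanishes, and that their product has $Z$ distinct zeros in $\mathbb P^1$. By Brownawell–Masser and Voloch [2, 16], the ratio of any two of them is a rational function of degree at most $K^2Z/2$.

Expand a relation into at most $K:=Ld^2$ terms, each a displayed monomial in the $\lambda_i$ times a form of degree at most $3r$. Split it into minimal vanishing subsums and restrict to a generic line. Then $Z\le4rK$, so within each subsum all ratios have degree at most $2rK^3$.

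For two terms from different spaces, the displayed exponents of some $\lambda_i$ differ by at least $R/2$. Their ratio has degree at least

$$R/2-3r\ge(2^{L-4}-3)r.$$

By (iii), $d^6\le2^{3L/4-15}$ and $L\ge28$, whence $L^3\le2^{L/4+9}$ and $K^3\le2^{L-6}$. Thus $2^{L-4}-3>2K^3$. Each minimal subsum therefore involves only one of the spaces, which proves directness. □

For $W\in\mathcal S$, write

$$p_W=G(Y),\qquad Y:=z_{c+1}\in H_E^d,$$

where $G=W_L\sigma_{L-1}\cdots W_{c+2}\sigma_{c+1}$ is the suffix. Let $J$ be the $m\times d$ Jacobian matrix of $G$ evaluated at $Y$. Let $\xi$ be the vector of free entries of $W_{c+2},\dots,W_L$, and let $\tau(\eta)$ be the derivative of $p_W$ when $\xi$ moves in the direction $\eta$.

**Proposition 5.3** (Independence across the cut)**.** *For generic $W\in\mathcal S$, the following hold.*

(I) *If $0\le e\le r$, $0\ne u\in H_e$, $g\in H_{E+e}^d$, and $Jg+u\,\tau(\eta)=0$, then $g=0$ and $\eta=0$.*

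(II) *If $g\in H_{E+1}^d$ and $Jg+x_1\tau(\eta)+x_2\tau(\eta')=0$, then $g=0$ and $\eta=\eta'=0$.*

*Proof.* Both statements assert the injectivity of linear maps. They are open in $W$, because $[u]$ ranges over projective spaces. We check them at $W^0$.

Multiply the relation by a power of $x_1$ so that it has degree $M+r$. In (I) we may thus take $e=r$. By (2), after absorbing nonzero constants, the relation reads

$$\sum_i\big(w_if_i+\lambda_i^Mv_i\big)+\sum_{i\ne k}w_i\lambda_i^{M-R}\lambda_k^R\,a_{L-2,i,k}=0,$$

where

$$f_i=\lambda_i^{M-E}g_i+\sum_{j=c+1}^{L-3}\lambda_i^{M-M_j}\psi_{j,i},\qquad\psi_{j,i}=\sum_{k\ne i}\lambda_k^{M_j}a_{j,i,k}.$$

The vectors $v_i\in H_r^m$ come from varying $W_L$ and have first coordinate zero. The $a_{j,i,k}$ lie in $\mathbb Cu$ in case (I), and in $x_1^{r-1}\operatorname{span}\{x_1,x_2\}$ in case (II). We must show that all $g_i$, $v_i$, and $a_{j,i,k}$ vanish.

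Apply Lemma 5.2 to each output coordinate. It gives $a_{L-2,i,k}=0$; when $M=2R$, this uses the independence of $w_i$ and $w_k$. It also gives $w_if_i+\lambda_i^Mv_i=0$. The first coordinate shows that $f_i=0$, and then $v_i=0$.

We claim that if some $a_{j,i,k}$ is nonzero, then $\psi_{j,i}$ is nonzero and has order less than $2r$ along $\lambda_i$.

In case (I), $\psi_{j,i}$ is $u$ times a nontrivial combination of $d-1<N_r$ independent powers. By Lemma 2.2, its order is at most $r+(r-1)$.

In case (II), $\psi_{j,i}$ is $x_1^{r-1}$ times an element of $\sum_{k\ne i}\lambda_k^{M_j}\operatorname{span}\{x_1,x_2\}$. This space has dimension at most

$$2(d-1)<2N_r-1=\dim(x_1^rH_r+x_2^rH_r)\le N_{2r}.$$

Since $M_j\ge2r$, Lemma 2.2 applied along each $\lambda_k$ shows that the sum is direct. Applied along $\lambda_i$, it gives the order bound. This proves the claim.

Suppose that some $\psi_{j,i}$ is nonzero, and for this $i$ take the largest such $j$. By the claim and (4), the corresponding term of $f_i$ has order less than $M-M_{j-1}$ along $\lambda_i$. All other terms are divisible by $\lambda_i^{M-M_{j-1}}$, which contradicts $f_i=0$. Hence all $a_{j,i,k}$ vanish, and so do the $g_i$. □

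## 6. The generic fiber

*Proof of Theorem 1.1.* **Step 1: the infinite cases.** If $(m,r_{L-1})=(1,2)$, a normalized output is $\sum_iz_{L-1,i}^2$. The first two preactivations are generically nonproportional. Rotating them preserves the output and produces infinitely many orbits.

If $d>\kappa+1$, consider the map $(W_1,B)\mapsto B\sigma_1(W_1x)\in H_r^d$, where $B$ is a $d\times d$ matrix. Its fiber through $(W_1,I)$ has dimension at least $nd+d^2-dN_r>d$. Each point $(\widetilde W_1,B)$ of that fiber gives a parameter $(\widetilde W_1,W_2B,W_3,\dots,W_L)$ with function $p_W$.

A generic $W_2$ is injective: it is square if $L\ge3$, and if $L=2$ then $m\ge d$ by (i), since $n\le\kappa+1<d$. So these parameters form a family of dimension greater than $d$. An orbit meets the family in dimension at most $d$, because fixing $W_3,\dots,W_L$ leaves finitely many choices of $D_2,\dots,D_{L-1}$. Again there are infinitely many orbits.

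From now on, let $d\le\kappa+1$ and $(m,r_{L-1})\ne(1,2)$. Case (i) follows from Propositions 3.1 and 4.1. Note that $n\ge d=\kappa+1$ occurs only for $n=d=r=2$, where (1) equals one. Assume therefore (ii) or (iii).

**Step 2: the dimension.** The prefix $(W_1,\dots,W_{c+1})$ is a network with $d$ outputs $Y$. On prefixes normalized by unit diagonals, the map to $Y$ is generically finite by Proposition 3.1, hence generically an immersion. The differential of $\Psi|_{\mathcal S}$ has the form $J\dot Y+\tau(\eta)$. By (I) with $u=1$, it is generically injective. Thus $\dim\mathcal N=\dim\mathcal S$.

Let $\mathcal O\subseteq\mathcal S$ be a nonempty Zariski-open set of regular points at which (I) and (II) hold. We also require that $W_2,\dots,W_{L-1}$ be invertible, that the entries of each $z_j$ be pairwise coprime, and that the entries of $Y$ be independent. These open conditions hold at $W^0$. By Lemma 2.1, it suffices to compare points $W,\widetilde W\in\mathcal O$ with the same function $p$.

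**Step 3: recovering the cut.** We claim that for any two such points there is $A\in GL_d$ with

$$J=\widetilde JA,\qquad\widetilde Y=AY.\tag{5}$$

Let $\mathcal C:=J\,\mathbb C[x]^d$ be the module generated by the columns of $J$. Since $W$ is regular,

$$T:=T_p\mathcal N\subseteq\mathcal C+\operatorname{im}\tau.\tag{6}$$

We use the following division rule. Let $f$ be a vector of forms, and let $u,v$ be coprime forms with $\deg(uvf)\le M+r$. If $uf$ and $vf$ lie in $\mathcal C$, then so does $f$. Indeed, $uf=Jg$ and $vf=Jg'$ imply $vg=ug'$ by (I), so $u$ divides $g$.

Define the backpropagated derivatives $\alpha_{j,i}:=\partial p/\partial z_{j,i}$ and $\beta_{j,i}:=\partial p/\partial h_{j,i}$. They satisfy

$$\alpha_{j,i}=r_jz_{j,i}^{r_j-1}\beta_{j,i},\qquad\beta_{j,i}=\sum_l(W_{j+1})_{li}\,\alpha_{j+1,l},\qquad\frac{\partial p}{\partial(W_j)_{ik}}=\alpha_{j,i}h_{j-1,k}.\tag{7}$$

The same identities hold for $\widetilde W$, and all of its weight derivatives lie in $T$. We show by induction that $\tilde\alpha_{j,i}\in\mathcal C$ for $j\le c+1$.

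For $f=\tilde\alpha_{1,i}$, both $x_1f$ and $x_2f$ lie in $T$. By (6), write $x_af=Jg_a+\tau(\eta_a)$ for $a=1,2$. The identity $x_2(x_1f)=x_1(x_2f)$ and (II) give $\eta_1=\eta_2=0$. The division rule gives $f\in\mathcal C$.

Suppose that the assertion holds for some $j\le c$. Choose $k\ne i$ and put

$$f:=\tilde\beta_{j,i},\qquad u:=\tilde z_{j,i}^{\,r_j-1},\qquad v:=\tilde h_{j,k}.$$

The forms $u,v$ are coprime, and $\deg u\le r$ by (4). By (7), $uf\in\mathcal C$ and $vf\in T$. Write $vf=Jg+\tau(\eta)$. Multiplying by $u$ gives $u\tau(\eta)\in\mathcal C$, so $\eta=0$ by (I). The division rule gives $\tilde\beta_{j,i}\in\mathcal C$. As $\widetilde W_{j+1}$ is invertible, every $\tilde\alpha_{j+1,l}$ lies in $\mathcal C$. This completes the induction.

The columns $\tilde\alpha_{c+1,i}$ of $\widetilde J$ thus lie in $\mathcal C$. They have the same degree as the columns of $J$, and they are independent by (I) for $\widetilde W$. Hence $J=\widetilde JA$ with $A\in GL_d$. Euler's identity gives $JY=(M/E)\,p=\widetilde J\widetilde Y$, so $\widetilde J(AY-\widetilde Y)=0$. By (I), $\widetilde Y=AY$, which proves (5).

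**Step 4: recovering the suffix.** For $B\in GL_d$ near $I$, replace $W_{c+1}$ by $BW_{c+1}$ and renormalize by rescaling the layers $c,\dots,1$. This gives a holomorphic family in $\mathcal O$ with suffix $G$ and prefix output $BY$. Since $\widetilde W$ is regular, there is a holomorphic family in $\mathcal O$ through $\widetilde W$ with the same functions. Applying (5) at each $B$, we obtain

$$G(BY)=\widetilde G_B\big(A(B)BY\big),\qquad J_B=\widetilde J_BA(B).$$

The matrix $A(B)$ is holomorphic in $B$, because the entries of $Y$ are independent. Differentiate the first identity in any direction $\dot B$. By the second identity, the terms containing $\dot BY$ cancel, leaving

$$\widetilde J_B\,\dot ABY+\tilde\tau_B\big(\dot{\tilde\xi}\,\big)=0.$$

By (I), $\dot A=0$ and $\dot{\tilde\xi}=0$. Hence $G(BY)=\widetilde G(ABY)$ for all $B$ near $I$. At a point $x$ with $Y(x)\ne0$, the vectors $BY(x)$ fill an open set. Therefore

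$$G(y)=\widetilde G(Ay)\qquad\text{for all }y\in\mathbb C^d.$$

Thus $(I,W_{c+2},\dots,W_L)$ and $(A,\widetilde W_{c+2},\dots,\widetilde W_L)$ are networks with $d$ inputs and the same function. Uniqueness is unaffected by an invertible change of input, so Proposition 4.1 applies to the first of them when $W$ is generic. After rescaling and permuting the layers $c+1,\dots,L-1$ of $\widetilde W$, we have $\widetilde Y=Y$ and $\widetilde W_j=W_j$ for $j\ge c+2$.

Every orbit in the fiber therefore comes from an orbit in the fiber of the prefix. Distinct prefix orbits remain distinct, because their first-layer rows differ. Proposition 3.1 now gives (1). □

**Corollary 6.1** (A common activation degree)**.** *Let $n,d\ge2$, $m\geq1$, and $L\ge8$, and let all activation degrees equal $r\ge2$. The architecture $(n,d,\dots,d,m)$ is globally identifiable if and only if $(m,r)\ne(1,2)$ and*

$$d\le\binom{n+r-1}r-n,\qquad\text{or}\qquad(n,d)=(2,r),\qquad\text{or}\qquad(n,d,r)=(3,4,2).$$

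*Proof.* The middle count in (1) is one exactly when $r^{n-1}=\kappa+1$. The Veronese varieties of minimal degree with $r\geq2$ are the rational normal curves and the Veronese surface in $\mathbb P^5$. □

The extension to non-monomial activations is raised in [10, Section 5]. Following Kohn, Marchetti, Massarenti, and Mella [12], Chang and Hendi treat generic activations whose degree is at least quadratic in the width [4, Theorem 1.4]. Dahlgren, Marchetti, and Kohn treat residual networks of small degree [7]. Passing to leading terms, as in [7, 15], we obtain uniqueness for all activations of the given degrees.

Allow biases, and give each neuron in layer $j$ its own polynomial activation of degree $r_j$. Move constant terms and leading coefficients into the next layer, and absorb the hidden biases into the activations. The network becomes

$$h_{j,i}=\varphi_{j,i}(z_{j,i}),\qquad\varphi_{j,i}(t)=t^{r_j}+\sum_{k=1}^{r_j-1}a_{j,i,k}t^k,\qquad p=W_Lh_{L-1}+b.\tag{8}$$

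Rescaling a neuron by $\mu$ now also replaces $\varphi_{j,i}(t)$ by $\mu^{r_j}\varphi_{j,i}(t/\mu)$.

**Corollary 6.2** (Arbitrary polynomial activations)**.** *Suppose that Theorem 1.1 applies and gives one orbit. For generic $W$ and all values of $a$ and $b$, the function $p$ determines the network (8), among networks of this form with the same widths and degrees, up to neuron rescaling and permutation.*

*Proof.* Let $(\widetilde W,\tilde a,\tilde b)$ have the same function. The degree-$M$ part of $p$ is $p_W$, so we may assume that $\widetilde W=W$. Evaluating at zero gives $\tilde b=b$.

Homogenize with a variable $x_0$. The coefficient $a_{j,i,k}$ acquires the factor $x_0^{(r_j-k)M_{j-1}}$. This exponent lies in $[M_{j-1},M_j)$, so it determines $(j,k)$. If $\tilde a\neq a$, take the smallest exponent at which they differ. Comparing that power of $x_0$ in the two outputs gives

$$\sum_i(a_{j,i,k}-\tilde a_{j,i,k})\,\beta_{j,i}z_{j,i}^k=0,$$

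where $\beta_{j,i}$ and $z_{j,i}$ belong to the monomial network $W$.

At $W^0$, the vectors $\beta_{j,i}z_{j,i}^k$ are nonzero multiples of $w_i\lambda_i^e$, with a common exponent $e\ge M_{L-2}$. If $L\ge3$, they are independent because $d\le N_r\le N_e$. If $L=2$, they are independent because the $\lambda_i$ or the $w_i$ are. So they are independent for generic $W$, a contradiction. □

## 7. Exceptional architectures and limitations

When $n,m<d$, formula (1) can fail at small depth. In both examples below it would predict one orbit. In fact $\dim\mathcal S>\dim H_M^m$, so a generic fiber contains infinitely many.

**Example 7.1** (Three layers do not suffice)**.** Take the architecture $(2,d,d,1)$ with $r_1=r_2=d\ge3$. Then $\dim\mathcal S=d^2+d$, whereas $\dim H_M=d^2+1$.

**Example 7.2** (Logarithmic depth is necessary)**.** Take the architecture $(2,d,\dots,d,2)$ with $r_1=d$ and all other degrees equal to two. If $3\le L\le\log_2d+1$, then

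$$\dim H_M^2=2^{L-1}d+2\le d^2+2<d^2+2d\le\dim\mathcal S.$$

Thus the least depth that can replace $8$ in (ii) lies between $4$ and $8$; we do not determine it. The bound in (iii) is optimal up to a constant factor. Genericity of the weights is also needed, as the collision in [15, Example 41] shows.

## 8. Conclusion

The theorem of [10] requires both ends of a constant-width network to be at least as wide as its hidden layers. Under any of the hypotheses (i)–(iii), there are only two generic obstructions to uniqueness. One is the orthogonal symmetry of a single quadratic output. The other is the presence of additional powers of linear forms in the span of the first hidden layer, or of linear relations among its neurons.

It remains to count the orbits at small depth when both ends are narrow, where the case $L=2$ is the identifiability problem for partially symmetric tensors. For varying hidden widths, the cutting argument of Section 6 would need an analogue of Proposition 5.3.
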